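\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H(d,l,\mathcal P)}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sq}{sq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{\bf Minimax Rates for Large Neural Networks:\\ Regression with Path-Flow Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhan and Xia showed that deep ReLU networks of arbitrary width, penalized by a product of layer norms, are consistent on hierarchical composition models. Their rate is always slower than $n^{-1/2}$ and deteriorates with the number of compositions. We place their penalty at the endpoint $q=1$ of a family $J_q$, $0<q\le1$, of homogeneous, rescaling-invariant penalties, and prove a width-free rate for every member. For each hierarchical composition model there is an explicit $q^*>0$ such that every fixed $q\le q^*$ attains the minimax exponent, however close to one that exponent is. The choice $q=1/\ln n$ does so on all models at once. At $q=1$ the result strictly improves the exponent for the original estimator. We also prove lower bounds for the estimators themselves. They show that $q^*$ is sharp whenever some component has smoothness at most two, and that the original penalty can miss the minimax rate for every choice of its strength.
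\end{abstract}

\section{Introduction}

Networks used in practice often have far more parameters than observations. A risk bound that explains their behavior should survive when the width tends to infinity, and the usual way to obtain one is to penalize the size of the weights. Zhan and Xia (2024) analyzed such an estimator when the regression function is an $l$-fold composition of functions with $t$ variables and smoothness $\alpha$. For very wide ReLU networks of depth $L$, their Theorems 1 and 2 give the squared error
\begin{equation}\label{old}
(n/L)^{-\beta_1/(2\beta_1+1)},\qquad \beta_1=\frac1l\min\frac{\alpha}{t+1}.
\end{equation}
The minimax rate is $\max n^{-2\alpha/(2\alpha+t)}$. Two obstacles separate these rates. Network norms multiply under composition, which produces the factor $1/l$. Moreover, the Gaussian complexity of a norm ball is of order at least $n^{-1/2}$, so this argument cannot give a faster rate, whatever approximation theorem is used. This leads to the following question.

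\begin{center}
\textit{Can a penalty on the size of the weights make arbitrarily wide deep networks\\ minimax optimal on every hierarchical composition model?}
\end{center}

We answer it positively. The \emph{flow} through an edge is the total absolute weight of the input--output paths that use it. After optimal rescaling, the penalty of Zhan and Xia is the largest sum of flows in one layer. We sum their $q$-th powers instead. Our contributions are as follows.

\begin{itemize}
\item We prove a rate for every $q\in(0,1]$ whose exponent does not depend on $l$, on the input dimension or on the width. It is the minimax exponent for all $q\le q^*$. Neither the number of nonzero weights nor their magnitudes are constrained.
\item We prove that this exponent is exact when some component has smoothness at most two, and that no tuning of the original penalty is minimax on all models.
\end{itemize}

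\begin{table}[h]
\centering
\caption{Exponents $a$ in the error bound $n^{-a+o(1)}$ for two levels of composition.}
\begin{tabular}{|c|c|c|c|c|}
\hline
$(\alpha,t)$ & Bound \eqref{old} & This paper, $q=1$ & This paper, $q\le q^*$ (minimax) & $q^*$\\ \hline
$(1,1)$ & $1/6$ & $1/3$ & $2/3$ & $2/5$\\
$(2,2)$ & $1/5$ & $1/2$ & $2/3$ & $2/3$\\
$(4,1)$ & $1/3$ & $1/2$ & $8/9$ & $2/9$\\
$(2,6)$ & $1/9$ & $2/5$ & $2/5$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}

Width-free complexity bounds were developed by Neyshabur et al.\ (2015) and Golowich et al.\ (2018). Jiao et al.\ (2023) combined them with approximation under a norm constraint, and \eqref{old} builds on their work. Yang and Zhou (2024) obtained minimax rates for arbitrarily wide shallow networks on H\"older balls with $\alpha<(d+3)/2$. Their rates depend on the ambient dimension $d$. Maiale (2026) showed that a second hidden layer lowers the norm needed to approximate H\"older functions. Huang et al.\ (2026) treated compositional functions under a product of Frobenius norms. Their exponent also deteriorates with the number of levels, and they leave optimality open.

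Minimax rates on composition models are known for sparse networks with bounded weights (Schmidt-Hieber, 2020), for networks of restricted size (Kohler and Langer, 2021), and for a clipped $\ell_1$ penalty that imitates the number of nonzero weights (Ohn and Kim, 2022). Zhang and Wang (2023) obtained nearly minimax rates on Besov classes from an $\ell_p$ penalty on parallel subnetworks of restricted width. We know of no earlier minimax theorem for composition models under a homogeneous penalty with unrestricted width.

Flows appear in the path analysis of Barron and Klusowski (2018) and, as pruning scores, in Tanaka et al.\ (2020). Separating large from small coordinates is classical for $\ell_q$ balls in linear models (Raskutti et al., 2011). Lemma \ref{skel} makes this separation work inside a deep network. Other borrowed devices are credited where they are used.

\subsection{Notations}

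We write $y_+=\max\{y,0\}$, $T_My=\max\{-M,\min\{y,M\}\}$ and $T=T_1$. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. For functions, $\|\cdot\|_2$ is the norm of $L^2(P_X)$. Unless stated otherwise, the constants $c,c_1$ and those in $\lesssim$ depend only on the quantities $l,\mathcal P,M,\sigma,r$ introduced below. In particular they do not depend on $q,d,W$ or $L$. The value of $c$ may change between occurrences.

\section{Large neural networks for least squares regression}

Let $\Theta(W,L)$ be the set of all parameters $\theta$ of networks
\[
g_0(x)=x\in[0,1]^d,\qquad g_{\ell+1}=(A^\ell g_\ell+v^\ell)_+\quad(0\le\ell<L),\qquad g_\theta=A^Lg_L,
\]
with $W$ units in each hidden layer and scalar output. The penalty in Zhan and Xia (2024), written in the form given by Jiao et al.\ (2023), is
\[
J(\theta)=\|A^L\|_1\prod_{\ell=0}^{L-1}\max\{1,\|(A^\ell,v^\ell)\|_1\},
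\]
where $\|\cdot\|_1$ is the largest $\ell_1$ norm of a row. Regard the network as a weighted graph with sources $x_1,\dots,x_d$ and $1$, a bias being an edge from the source $1$. The \emph{mass} of a path is the product of its absolute weights.

\begin{definition}[Path-flow penalty]
Let $\Phi(\theta)$ be the total mass of the paths from a source to the output. The flow $\phi_e$ is the total mass of those paths that use the edge $e$. With $E_\ell$ the set of edges of the $\ell$-th affine map, put
\[
J_q(\theta)=\max_{0\le\ell\le L}\sum_{e\in E_\ell}\phi_e^{\,q},\qquad 0<q\le1 .
\]
\end{definition}

If $w_e$ is the weight of $e$, then $\phi_e=|w_e|\,\partial\Phi/\partial|w_e|$, so one forward and one backward pass compute $J_q$. Each path meets $E_L$ exactly once and every other $E_\ell$ at most once. Hence $J_1=\Phi$ and $\Phi^q\le J_q$. Multiplying the output row by $u>0$ multiplies $J_q$ by $u^q$.

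Let $\mu(v)$ be the total mass of the paths from the sources to a node $v$, with $\mu=1$ at the sources. Hidden units with $\mu=0$ compute zero and can be disconnected. Replace the weight $w_{uv}$ by $w_{uv}\mu(u)/\mu(v)$ if $v$ is hidden, and by $w_{uv}\mu(u)$ if $v$ is the output. This \emph{normalization} preserves the function and all flows. Afterwards the hidden rows have norm at most one and the output row has norm $\Phi$, so $J=\Phi$. Since $\Phi\le J$ always, \emph{the penalties $J_1$ and $J$ define the same estimator}, as observed by Neyshabur et al.\ (2015).

We study $\hat m=g_{\hat\theta}$, where $\hat\theta$ minimizes
\begin{equation}\label{est}
\frac1n\sum_{i=1}^n(Y_i-g_\theta(X_i))^2+\lambda_nJ_q(\theta)
\end{equation}
over $\Theta(W,L)$ up to an optimization error $\delta_{opt}^2\le1$. Exact minimizers exist by normalization and compactness.

\begin{definition}[Hierarchical composition model]
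For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\|g\|_{H^\alpha(\R^t)}$ be the maximum of the supremum norms of the derivatives of order at most $k$ and the $(\alpha-k)$-H\"older constants of those of order $k$. Let $\mathcal P\subset[1,\infty)\times(0,\infty)\times\mathbb N$ be bounded. The class $\mathcal H(d,0,\mathcal P)$ consists of the coordinate functions. For $l\ge1$, $\HH$ consists of all $g(h_1,\dots,h_t)$ with $h_a\in\mathcal H(d,l-1,\mathcal P)$ and $\|g\|_{H^\alpha(\R^t)}\le C$ for some $(\alpha,C,t)\in\mathcal P$.
\end{definition}

Fix $M\ge1$ that bounds every $C$ in $\mathcal P$. We assume that the extrema below are attained, and put
\[
\gamma_0=\max_{\mathcal P}\frac t\alpha,\qquad \amin=\min_{\mathcal P}\alpha,\qquad p=\frac{2q}{2-q},\qquad
\gamma_q=\max\Big\{\gamma_0,\ p,\ \frac{2p}{\amin}\Big\}.
\]
Taking outer functions that equal a small multiple of their first argument on $[-M,M]^t$ shows that $\HH$ contains a ball of $H^\alpha(\R^t)$ for each $(\alpha,C,t)\in\mathcal P$ with $t\le d$. For a uniform design with $d\ge\max_{\mathcal P}t$, no estimator therefore has a worst-case prediction rate faster than $n^{-2/(2+\gamma_0)}$ (Stone, 1982).

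We work under two conditions.
\begin{enumerate}
\item[(C1)] The pairs $(X_i,Y_i)$ are i.i.d.\ with $Y_i=m(X_i)+\varepsilon_i$ and $|m|\le M$. The law of $X_i$ on $[0,1]^d$ is arbitrary, and $\varepsilon_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X_i$.
\item[(C2)] $d\le n$, $L\le n$ and $1/\ln n\le q\le1$.
\end{enumerate}
We bound the empirical error and the prediction error together, truncating the output in the latter:
\[
\mathcal E(\hat m)=\|\hat m-m\|_n^2+\|T_M\hat m-m\|_2^2 .
\]
The reference penalty strength is
\[
\lambda_n^*=\sqrt{L/n}\,\ln n\quad(q=1),\qquad \lambda_n^*=L^{3/2}n^{q/2-1}\ln^2n\quad(q<1).
\]
The first value is the one used by Zhan and Xia. Fix $r>0$.

\begin{proposition}[Width-free oracle inequality]\label{oracle}
Assume (C1--2) and let $n\ge c_1$. For any $W$, with probability at least $1-n^{-r}$,
\[
\mathcal E(\hat m)+\lambda_nJ_q(\hat\theta)\lesssim\|g_\theta-m\|_\infty^2+\lambda_nJ_q(\theta)+\frac{\ln^2n}{n}+\delta_{opt}^2
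\]
simultaneously for all $\lambda_n\ge c_1\lambda_n^*$ and all $\theta\in\Theta(W,L)$ with $J_q(\theta)\le n^2$.
\end{proposition}

\begin{theorem}[Empirical and prediction error]\label{main}
Assume (C1--2) and $m\in\HH$. Let $n,L\ge c_1$, $W\ge n^{c_1}$ and $c_1\lambda_n^*\le\lambda_n\le1$. With probability at least $1-n^{-r}$,
\[
\mathcal E(\hat m)\lesssim\Lambda_n\,\lambda_n^{\frac{4}{(2-q)(2+\gamma_q)}}+\delta_{opt}^2,\qquad
\Lambda_n=\exp\Big(c\sqrt{\ln n}+\frac{c\ln n}{L}\Big).
\]
If in addition $L\ge c_1\ln n$ and
\begin{equation}\label{slack}
\amin\gamma_q-\max\{2p,\gamma_q\}\ge\eta_0>0,
\end{equation}
one can take $\Lambda_n=(\ln n)^c$, with constants depending also on $\eta_0$.
\end{theorem}

For $q=1$ and $\lambda_n=c_1\lambda_n^*$, the main term is $\Lambda_n(L\ln^2n/n)^{2/(2+\gamma_1)}$. Its exponent exceeds that of \eqref{old} on every model, because
\[
\gamma_1=\max\Big\{2,\max_{\mathcal P}\frac{\max\{t,4\}}{\alpha}\Big\}<2+\frac2{\beta_1}.
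\]
Lowering $q$ removes the remaining gap. Indeed, $\gamma_q=\gamma_0$ exactly when
\[
q\le q^*:=\min\Big\{1,\frac{2p^*}{2+p^*}\Big\},\qquad p^*=\gamma_0\min\{1,\amin/2\}.
\]
Substitution in Theorem \ref{main} gives the following.

\begin{corollary}[Minimax rates]\label{cor}
In Theorem \ref{main}, let $\delta_{opt}=0$, $\lambda_n\le\lambda_n^*\ln n$, $L\to\infty$ and $L=n^{o(1)}$. Then $\mathcal E(\hat m)\le n^{-2/(2+\gamma_q)+o(1)}$ with probability at least $1-n^{-r}$. For $q\le q^*$ this reads
\[
\mathcal E(\hat m)\le n^{o(1)}\max_{(\alpha,C,t)\in\mathcal P}n^{-\frac{2\alpha}{2\alpha+t}} .
\]
The factor $n^{o(1)}$ is a power of $\ln n$ if $\amin>1$, $c_1\ln n\le L\le\ln^2n$, and $q$ stays below a fixed number smaller than $q^*$.
\end{corollary}

Thus one fixed $q\le2/5$ attains the minimax exponent on all models whose minimax rate is not faster than $n^{-1+q/2}$. The choices $q=1/\ln n$, $L=\lfloor\ln^2n\rfloor$, $\lambda_n=\lambda_n^*\ln n$ and any $W\ge n^{\ln n}$ attain it on every model, without knowledge of $l$ or $\mathcal P$. As in Zhan and Xia (2024), we make no claim about the computational cost of minimizing \eqref{est}.

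\section{Lower bounds for large neural networks}

The term $2p/\amin$ in $\gamma_q$ is a real limitation of the estimator.

\begin{theorem}\label{lower}
Fix $q\in(0,1]$, $d\ge4$ and $\zeta>0$. Assume (C1--2) with uniform design. Let $\delta_{opt}=0$, $L\to\infty$ and $W\ge n^{c_2}$ for a suitable $c_2=c_2(d)$. For each statement below there are regression functions $m_n\in\HH$ under which it holds with probability tending to one.
\begin{enumerate}
\item[(a)] $\mathcal E(\hat m)\ge n^{-2/(2+2p/\amin)-\zeta}$, simultaneously for all $\lambda_n>0$ if $q<1$, and for all $\lambda_n\ge c_1\lambda_n^*$ if $q=1$.
\item[(b)] If $q=1$, then $\mathcal E(\hat m)\ge n^{-\amin/2-\zeta}$ simultaneously for all $\lambda_n>0$.
\end{enumerate}
\end{theorem}

Let $d\ge\max\{4,\max_{\mathcal P}t\}$. Part (a) and Stone's bound show that the exponent in Corollary \ref{cor} is exact if $\amin\le2$ or $p\le\gamma_0$. When $\amin\le2$, the estimator of that corollary therefore attains the minimax exponent \emph{if and only if} $q\le q^*$. We do not determine the exact exponent when $\amin>2$ and $p>\gamma_0$.

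Part (b) shows that a change of penalty is necessary. On compositions of univariate Lipschitz functions, the original penalty has worst-case error at least $n^{-1/2-\zeta}$, even with an oracle choice of $\lambda_n$. The penalty $J_{2/5}$ attains $n^{-2/3+o(1)}$.

\section{Proofs}

\subsection{Gaussian and Rademacher complexity around a skeleton}

For a function class $\F$, let $\G(\F)$ be the supremum of $\E\sup_{f\in\F}n^{-1}\sum_i\xi_if(x_i)$ over $x_1,\dots,x_n\in[0,1]^d$ and over the two choices of i.i.d.\ standard Gaussian or Rademacher $\xi_i$. This functional is subadditive, absolutely homogeneous and zero on singletons. By the contraction and Sudakov--Fernique inequalities, applying a $1$-Lipschitz map to the functions does not increase it.

Let $\mathcal B$ consist of the networks of depth at most $L$ whose rows all have norm at most one, an output bias being allowed. Then
\[
\G(\mathcal B)\le G_n:=\sqrt{2(L+2+\ln(d+1))/n}.
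\]
The Rademacher bound is due to Golowich et al.\ (2018); see Lemma 2.3 of Jiao et al.\ (2023). The Gaussian bound follows by repeating every point $k$ times and applying the central limit theorem as $k\to\infty$.

A \emph{skeleton} is a parameter $\theta^\circ\in\Theta(W,L)$ whose rows, including the output row, have norm at most one. Let $\F(\theta^\circ)$ be the set of $g_\theta$ such that, in each row, the norms of $\theta^\circ$ and of $\theta-\theta^\circ$ sum to at most one.

\begin{lemma}\label{skel}
$\G(\F(\theta^\circ))\le(1-\Phi(\theta^\circ))G_n$.
\end{lemma}

\begin{proof}
Let $\F_v$ be the set of functions computed at the node $v$ by these $\theta$. Let $w^\circ$ and $\mu^\circ$ be the weights and incoming masses of $\theta^\circ$. We claim that $\G(\F_v)\le(1-\mu^\circ(v))G_n$. At a source both sides vanish. At any other node, the weighted input lies in
\[
\sum_uw^\circ_{uv}\F_u+\Big(1-\sum_u|w^\circ_{uv}|\Big)\mathcal B .
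\]
Induction and contraction give
\[
\G(\F_v)\le G_n\Big(\sum_u|w^\circ_{uv}|(1-\mu^\circ(u))+1-\sum_u|w^\circ_{uv}|\Big)=(1-\mu^\circ(v))G_n .
\]
At the output, $\mu^\circ=\Phi(\theta^\circ)$.
\end{proof}

Put $\Delta(\theta)=\lambda_n^*J_q(\theta)+\ln^2n/n$.

\begin{lemma}\label{cover}
Under (C2) there are deterministic families $\mathfrak F_s$, $s=0,1,\dots$, of function classes, with $|\mathfrak F_s|\le e^{c(s+1)\ln^2n}$ and the following property. If $J_q(\theta)\le n^2$, then $g_\theta\in\F\in\mathfrak F_s$ for some $s$ and $\F$ such that
\[
\G(\F)+(s+1)\ln^2n/n\lesssim\Delta(\theta).
\]
\end{lemma}

\begin{proof}
Normalize $\theta$. Let $H=\{e:\phi_e>n^{-1/2}\}$ if $q<1$, and $H=\emptyset$ if $q=1$. Let $s=|H|$, and let $\beta$ be the total mass of the source--output paths not contained in $H$. If $q=1$, then $s=0$ and $\beta=J_1(\theta)$. Otherwise
\begin{equation}\label{split}
s\le(L+1)n^{q/2}J_q(\theta),\qquad \beta\le\sum_{e\notin H}\phi_e\le(L+1)n^{(q-1)/2}J_q(\theta).
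\end{equation}
Put $k=\lfloor n\Phi(\theta)\rfloor+1$ and divide the output row by $k/n$. All rows now have norm at most one. Form $\theta^\circ$ by deleting the edges outside $H$ and rounding the other weights toward zero to multiples of $1/k$. Then $g_\theta\in\F:=(k/n)\F(\theta^\circ)$.

When all rows have norm at most one, each node has incoming mass at most one, and each non-source node has mass at most one toward the output. Each rounding thus lowers $\Phi$ by at most $1/k$. Hence $\Phi(\theta^\circ)\ge(n/k)(\Phi(\theta)-\beta)-s/k$, and Lemma \ref{skel} gives
\[
\G(\F)\le\big(\beta+(s+1)/n\big)G_n .
\]
Since $G_n\lesssim\min\{1,\sqrt{L\ln n/n}\}$, the asserted inequality follows from \eqref{split}.

It remains to count the classes. We have $s\le2n^4$ and $\Phi(\theta)\le n^{2/q}$, so $\ln k\lesssim\ln^2n$. Permuting units within layers does not change $\F$, so we may assume that $H$ involves only the first $2s$ units of each hidden layer. Given $k$, an edge of $H$ is specified by its layer, its two ends and its rounded weight. This leaves at most $e^{c\ln^2n}$ possibilities per edge.
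\end{proof}

\subsection{Deep neural network approximation with restricted path flows}

Put $\kappa=(1-q/2)\gamma_q$ and $\nu=\max\{2q,\kappa\}$. Since $(1-q/2)p=q$, every $(\alpha,C,t)\in\mathcal P$ satisfies
\begin{equation}\label{exps}
\kappa\ge q,\qquad \alpha\kappa\ge(1-q/2)t,\qquad \alpha\kappa\ge\nu .
\end{equation}
Under \eqref{slack} we even have $\alpha\kappa-\nu\ge\eta_0/2$.

A \emph{circuit} is a finite weighted acyclic graph, possibly with parallel edges. Its sources are the input variables and $1$, its inner nodes are ReLU units, and its single output node is linear. Its size is the number of edges, and its depth is the largest number of inner nodes on a path. Flows are defined as before, and the \emph{cost} is $Q=\sum_e\phi_e^q$. Note that $\Phi^q\le Q\le\text{size}\cdot\Phi^q$.

\begin{theorem}\label{approx}
Let $m\in\HH$ and $0<q\le1$, and let $K\ge0$ and $b\ge1$ be integers. There is a circuit $f$ of depth at most $c(1+K/b)$ and size at most $2^{c(K+b)}$ such that
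\[
\|f-m\|_\infty\le2^{-K},\qquad Q(f)\le\Lambda\,2^{K(\kappa-q)},\qquad \Lambda=e^{c(b+K/b)} .
\]
If $b=1$ and \eqref{slack} holds, one can take $\Lambda=(K+2)^c$, with $c$ depending also on $\eta_0$.
\end{theorem}

We call the last situation the \emph{logarithmic case}. In this subsection $\Lambda$ denotes a factor of the stated form, with varying $c$. In both cases it absorbs fixed powers of $K+2$ and $2^b$. A circuit is \emph{small} if it obeys depth and size bounds of the stated form. These conventions are unaffected by replacing $K$ with $c(K+b)$.

\begin{lemma}[Operations on circuits]\label{calc}
\leavevmode
\begin{enumerate}
\item[(i)] The sum $\sum a_if_i$ has cost at most $\sum|a_i|^qQ(f_i)$. Sizes add, and its depth is the largest of the depths.
\item[(ii)] The composition $G(f_1,\dots,f_k)$ has cost at most $4Q(G)\max_i\{1,Q(f_i)\}$. Its size is at most twice the sum of the sizes, and its depth is at most $1+\mathrm{depth}(G)+\max_i\mathrm{depth}(f_i)$.
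\item[(iii)] On $[0,1]^d$, a circuit $f$ of size at most $W$ and depth at most $L$ equals some $g_\theta$ with $\theta\in\Theta(W,L)$ and $J_q(\theta)\le Q(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), scale the output edges and merge the output nodes.

For (ii), replace the output of $f_i$ by two units computing $(\pm f_i)_+$. Replace each edge leaving the $i$-th input of $G$ by two edges of opposite weights. Let $a_i$ be the total mass of the paths of $G$ from that input to the output, so that $\sum a_i^q\le Q(G)$. The flow of an edge of $f_i$ is multiplied by $2a_i$, unless the edge is doubled, in which case each copy has its flow multiplied by $a_i$. These edges contribute at most $2\sum a_i^qQ(f_i)$. The flow of an edge of $G$ is multiplied by at most $2\max_i\{1,\Phi(f_i)\}$, unless the edge is doubled, in which case each copy has its flow multiplied by $\Phi(f_i)$. These edges contribute at most $2Q(G)\max_i\{1,Q(f_i)\}$.

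For (iii), place each inner node in the layer given by the longest path to it. Subdivide edges that skip layers by identity units, which is possible because their tails are nonnegative. Each $E_\ell$ receives at most one piece of each edge, with unchanged flow. Merging parallel edges does not increase $J_q$.
\end{proof}

The maps $T$, $\min$, $\max$ and $\Pi(y,s)=|y+s|-1$ have circuits of bounded size and cost. We shall use that $\Pi(y,s)=ys$ for $|y|\le1$ and $s=\pm1$. Let $D(y)=\dist(y,2\Z)$.

\begin{lemma}\label{saw}
For $0\le k\le c(K+b)$, the function $D(2^ky)$ on $[-1,1]$ has a small circuit of cost at most $\Lambda4^{kq}$. A product of boundedly many numbers in $[-1,1]$ is computed within $c2^{-K}$ by a small circuit of cost at most $\Lambda$.
\end{lemma}

\begin{proof}
For even $B$ we have $D(By)=D(BD(y))$, and
\[
D(Bu)=\frac B2+\sum_{j=1}^{B-1}(-1)^j|Bu-j|\qquad(0\le u\le1).
\]
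Suppose a unit of incoming mass $\mu$ computes $u$. This formula gives a unit computing $D(Bu)$ with two more layers and $O(B)$ more edges. Its incoming mass is $\mu'=2B(B-1)\mu+B(B-1)+B/2$, so
\[
\mu'+1\le2B(B-1)(\mu+1).
\]
Start from $|y|$, which has mass $2$. Use $\lceil k/b\rceil$ stages whose factors $B\le2^b$ have product $2^k$. The total mass is at most $3\cdot2^{\lceil k/b\rceil}4^k$. If $b=1$, it is at most $3\cdot4^k$, because $2B(B-1)=B^2$ for $B=2$. The size is at most $c2^b(1+k/b)\le\Lambda$, which proves the first claim.

By Yarotsky (2017), $|y|-\sum_{k=1}^K4^{-k}D(2^ky)$ is within $4^{-K-1}$ of $y^2$ on $[-1,1]$. By Lemma \ref{calc}(i) it has cost at most $\Lambda$. Now use $yy'=((y+y')/2)^2-((y-y')/2)^2$, truncate with $T$, and iterate.
\end{proof}

The next lemma extracts the binary digits of a function from its approximants. It reduces each increment between consecutive approximants modulo $2$ separately. This replaces a product of costs by a maximum.

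\begin{lemma}[Digits]\label{digits}
Let $K\ge1$, $1\le1/\omega\le c2^bK$ and $w:[0,1]^d\to[0,1)$. Suppose that for $0\le i\le K+\lceil\log_2(2/\omega)\rceil$ there are small circuits $w_i$ with $\|w-w_i\|_\infty\le2^{-i}$ and $Q(w_i)\le\Lambda2^{i(\kappa-q)}$. Then for $1\le j\le K$ there is a small circuit $\chi_j$ with $Q(\chi_j)\le\Lambda2^{j\nu}$ and
\[
\chi_j=(-1)^{\lfloor2^jw\rfloor}\quad\text{wherever }\dist(2^jw,\Z)\ge\omega .
\]
\end{lemma}

\begin{proof}
Put $j'=j+\lceil\log_2(2/\omega)\rceil$, $I=4(j'+1)$ and $\delta=\min\{\omega/2,1/(2I)\}$. Define
\[
\sq(y)=T\Big(\frac{D(y+1/2)-1/2}{\delta}\Big),\qquad \psi(y)=\Pi(D(y),\sq(y)).
\]
Both take values in $[-1,1]$. If $\dist(y,\Z)\ge\delta$, then $\sq(y)=(-1)^{\lfloor y\rfloor}$ and $\psi(y)\equiv y\pmod2$. For a circuit $y$ with $|y|\le2^k$ and $0\le k\le c(K+b)$, Lemmas \ref{calc} and \ref{saw} give
\begin{equation}\label{sqcost}
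Q(\sq(y))+Q(\psi(y))\le\Lambda4^{kq}\max\{1,2^{-kq}Q(y)\}.
\end{equation}
Let $y_0=2^jw_0$ and $y_i=2^j(w_i-w_{i-1})$ for $1\le i\le j'$. With $\vartheta$ ranging over $\{0,1/I,\dots,(I-1)/I\}$, set
\[
z_\vartheta=\sum_{i=0}^{j'}\big(\psi(y_i+\vartheta)-\vartheta\big),\qquad
\chi_j=T\Big(\frac2I\sum_\vartheta\sq(z_\vartheta)\Big).
\]
Fix $x$ with $\dist(2^jw(x),\Z)\ge\omega$. For each $i$, at most one $\vartheta$ has $\dist(y_i+\vartheta,\Z)<\delta$. For at least three quarters of the offsets we therefore have $z_\vartheta\equiv2^jw_{j'}\pmod2$. Since $|2^jw_{j'}-2^jw|\le\omega/2$, these offsets give $\sq(z_\vartheta)=(-1)^{\lfloor2^jw\rfloor}$. The average over all offsets has this sign and modulus at least $1/2$, so $\chi_j$ has the required value.

For the cost, note that $|y_i|\le3\cdot2^{j-i}$ and $Q(y_i)\le\Lambda2^{(j-i)q}2^{i\kappa}$. Applying \eqref{sqcost} with $k=(j-i)_++2$ gives
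\[
Q(\psi(y_i+\vartheta))\le\Lambda2^{2q(j-i)_+}2^{i\kappa}\le\Lambda2^{j'\nu}\le\Lambda2^{j\nu}.
\]
The sums have at most $I\le\Lambda$ terms, and $|z_\vartheta|\le I$. One more use of \eqref{sqcost} bounds $Q(\chi_j)$. Only boundedly many operations are nested, so $\chi_j$ is small.
\end{proof}

\begin{lemma}[Tables]\label{table}
Let $(\alpha,C,t)\in\mathcal P$. For $1\le j\le K$, let $\chi_j=(\chi_{j,1},\dots,\chi_{j,t})$ consist of small circuits of cost at most $\Lambda2^{j\nu}$. For every $0\le k\le K$ and $F:\{\pm1\}^{kt}\to[-1,1]$, there is a small circuit of cost at most $\Lambda2^{k\alpha\kappa}$ that equals $F(\chi_1,\dots,\chi_k)$ wherever all these arguments are signs.
\end{lemma}

\begin{proof}
We use a Kashin representation (Kashin, 1977; Lyubarskii and Vershynin, 2010). A related square-root saving, for two hidden layers, appears in Maiale (2026). For every $R\ge1$ there are $\xi_1,\dots,\xi_{16R}\in\{\pm1\}^R$ with
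\begin{equation}\label{kashin}
[-1,1]^R\subset\Big\{R^{-1/2}\sum_ia_i\xi_i:\ |a_i|\le1\Big\}.
\end{equation}
To see this, draw the $\xi_i$ independently and uniformly. Khintchine's inequality gives $\E|\langle\xi_1,z\rangle|\ge\|z\|_2/\sqrt3$. Symmetrization and contraction give
\[
\E\sup_{\|z\|_2=1}\Big(\E|\langle\xi_1,z\rangle|-\frac1{16R}\sum_i|\langle\xi_i,z\rangle|\Big)\le2\sqrt{\frac R{16R}}=\frac12 .
\]
Since $1/\sqrt3-1/2>1/16$, some realization has $\sum_i|\langle\xi_i,z\rangle|\ge R\|z\|_2\ge\sqrt R\|z\|_1$ for all $z$. Comparing support functions proves \eqref{kashin}.

We build tables recursively. Let $C_k$ bound the cost of all tables at level $k$, with $C_0=1$. For $k'>k$ put $R=2^{t(k'-k)}$. Write the argument of a table at level $k'$ as $(u,v)$, where $u$ consists of the first $kt$ signs. Applying \eqref{kashin} for each $u$ gives
\[
F(u,v)=R^{-1/2}\sum_{i=1}^{16R}\Pi(F_i(u),\xi_i(v)),\qquad|F_i|\le1 .
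\]
On sign vectors we have $\xi_i(v)=\sum_{v'}\xi_i(v')(\langle v',v\rangle-\log_2R+1)_+$. This is a circuit of depth one, with size and cost at most $cR^2$. Lemma \ref{calc} therefore allows
\[
C_{k'}\le cR^{1-q/2}\big(C_k+R^2\Lambda2^{k'\nu}\big).
\]
By \eqref{exps}, the numbers $\bar C_k=2^{-k\alpha\kappa}C_k$ satisfy
\[
\bar C_{k'}\le c\bar C_k+cR^3\Lambda2^{-k'(\alpha\kappa-\nu)},
\]
with the same $c$ and $\Lambda$ at every step.

In general, take at most $\lceil K/b\rceil$ steps, each of length at most $b$. This gives $\bar C_k\le c^{1+K/b}2^{3tb}\Lambda$. In the logarithmic case, take steps of length $1+\lfloor\eta_0k/(6t)\rfloor$, shortening the last one. The second term is then at most $c\Lambda$, and there are $O(\ln(K+2))$ steps. Both bounds have the required form. Each step adds a constant to the depth and multiplies the size bound by at most $cR^3$, so the circuit is small.
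\end{proof}

\noindent\textit{Proof of Theorem \ref{approx}.}
We use induction on $l$. Coordinates have cost one, which settles $l=0$. Let $m=g(h_1,\dots,h_t)$, where $g$ has parameters $(\alpha,C,t)$ and the theorem holds for each $h_a$. We may assume $K\ge1$. We use multilevel polynomial approximation, as in Siegel (2023), and medians of shifted approximants, an idea of Lu et al.\ (2021).

\medskip\noindent{\sc Step 1. Shifts.}
Let $S=2t\lceil K/b\rceil+1$. For $s\in\{0,\dots,S-1\}$ put
\[
w_a=\frac{h_a+M}{4M}+\frac s{2S}\in[0,1),\qquad 1\le a\le t .
\]
Then $m=G(w)$ for a function $G$, depending on $s$, with $\|G\|_{H^\alpha(\R^t)}\le c$. Call $s$ \emph{good at $x$} if $\dist(2^jw_a(x),\Z)\ge1/(2S)$ for all $a$ and all $j\in\{b,2b,\dots,\lceil K/b\rceil b\}$.

Since $S$ is odd, the numbers $2^{j-1}s/S$ are distinct multiples of $1/S$ modulo one. Each pair $(a,j)$ thus excludes at most one shift, and more than half of the shifts are good at any $x$. For a good shift,
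\[
\dist(2^jw_a(x),\Z)\ge\omega:=2^{-b}/S\qquad\text{for all }1\le j\le K,
\]
as one sees by passing to the next multiple of $b$. The induction hypothesis supplies the approximants $w_{a,i}$ required in Lemma \ref{digits}. Let $\chi_{j,a}$ be the resulting circuits. At a good shift, $(1-\chi_{j,a})/2$ is the $j$-th binary digit of $w_a$.

\medskip\noindent{\sc Step 2. Construction for one shift.}
Let $\pi_k(w)$ be the Taylor polynomial of $G$ of degree $\lceil\alpha\rceil-1$, taken at the lower corner of the dyadic cube of side $2^{-k}$ containing $w$. Put $\pi_{-1}=0$. We have $|G-\pi_k|\le c2^{-k\alpha}$. On each cube of level $k$, the difference $\pi_k-\pi_{k-1}$ is thus a polynomial in $z_k=2^kw-\lfloor2^kw\rfloor\in[0,1)^t$ that is bounded by $c2^{-k\alpha}$. By equivalence of norms, its coefficients obey a bound of the same form. With $k^*=\lceil K/\alpha\rceil\le K$, a good shift therefore satisfies
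\begin{equation}\label{expand}
\pi_{k^*}(w)=c\sum_{k=0}^{k^*}2^{-k\alpha}\sum_{|\beta|<\alpha}F_{k,\beta}(\chi_1,\dots,\chi_k)\,z_k^\beta,\qquad|F_{k,\beta}|\le1 .
\end{equation}
Define $f_s$ from the right side of \eqref{expand} as follows. Compute the tables by Lemma \ref{table} and the products by Lemma \ref{saw}, and replace $z_{k,a}$ by
\[
\tilde z_{k,a}=T\Big(2^kw_{a,K}-\sum_{j=1}^k2^{k-j}\,\frac{1-\chi_{j,a}}2\Big).
\]
At a good shift $|\tilde z_{k,a}-z_{k,a}|\le2^{k-K}$. Since $\alpha\ge1$, it follows that
\[
|f_s(x)-m(x)|\le c2^{-K}+c\sum_{k\le k^*}2^{-k\alpha}2^{k-K}\le cK2^{-K}.
\]
Also $Q(\tilde z_{k,a})\le\Lambda(2^{kq}2^{K(\kappa-q)}+2^{k\nu})$. By \eqref{exps} and $k^*\alpha\le K+\alpha$,
\[
Q(f_s)\le\Lambda\sum_{k\le k^*}2^{-k\alpha q}\big(2^{k\alpha\kappa}+2^{kq}2^{K(\kappa-q)}\big)\le\Lambda2^{K(\kappa-q)} .
\]
By Lemma \ref{calc}, $f_s$ is small.

\medskip\noindent{\sc Step 3. Removing the bad shifts.}
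The median of $f_0,\dots,f_{S-1}$ is within $cK2^{-K}$ of $m$ everywhere. By Ajtai et al.\ (1983), $S$ real numbers can be sorted by $O(\ln S)$ fixed rounds of pairwise minima and maxima. Each round multiplies the cost and size bounds by a constant and adds a constant to the depth. The median therefore has a small circuit of cost at most $S^c\Lambda2^{K(\kappa-q)}$, and $\Lambda$ absorbs $S^c$. Finally, run the construction with $K+\lceil c\ln(K+2)\rceil$ in place of $K$. This lowers the error to $2^{-K}$ and changes only the constants. \hfill$\Box$

\subsection{Proofs of Proposition \ref{oracle} and Theorem \ref{main}}

\textit{Proof of Proposition \ref{oracle}.}
Fix $\F\in\mathfrak F_s$ and $\rho,u>0$. Conditionally on the design, the Gaussian concentration inequality gives, with probability at least $1-2e^{-u}$,
\[
|\langle\varepsilon,f-m\rangle_n|\le\sigma\G(\F)+\sigma\sqrt{2\rho u/n}\qquad\text{for all }f\in\F\text{ with }\|f-m\|_n^2\le\rho .
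\]
We also use Talagrand's inequality in the form of Theorem 2.1 of Bartlett et al.\ (2005). Consider a class of functions with values in $[0,B]$, variances at most $V$ and expected Rademacher complexity at most $\mathcal R$. With probability at least $1-e^{-u}$, no mean exceeds the corresponding empirical mean by more than $4\mathcal R+\sqrt{2Vu/n}+4Bu/(3n)$.

For the functions $(T_Mf-m)^2$ with $f\in\F$ and $\|T_Mf-m\|_2^2\le\rho$, we may take $B=4M^2$ and $V=4M^2\rho$. By contraction we may take $\mathcal R=4M\G(\F)$. Hence all these $f$ satisfy
\[
\|T_Mf-m\|_2^2\le\|f-m\|_n^2+c\big(\G(\F)+\sqrt{\rho u/n}+u/n\big).
\]

If $J_q(\theta)\le n^2$, then $\|g_\theta\|_\infty\le\Phi(\theta)\le n^{2\ln n}$. It therefore suffices to consider $\rho=2^j/n$ with $0\le j\le c\ln^2n$. Take $u=c'(s+1)\ln^2n$ with $c'$ large. A union bound makes both inequalities hold for all $s,\F,j$ with probability at least $1-n^{-r}/2$.

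Given $\theta$, choose $\F$ by Lemma \ref{cover}. In each inequality take the smallest admissible $\rho$, which is at most $1/n$ plus twice the relevant squared norm. The arithmetic--geometric mean inequality then yields, whenever $J_q(\theta)\le n^2$,
\begin{align}
2|\langle\varepsilon,g_\theta-m\rangle_n|&\le\tfrac12\|g_\theta-m\|_n^2+c\Delta(\theta),\label{dev1}\\
\|T_Mg_\theta-m\|_2^2&\le2\|g_\theta-m\|_n^2+c\Delta(\theta).\label{dev2}
\end{align}

Outside an event of probability $e^{-cn}$ we have $\|\varepsilon\|_n^2\le2\sigma^2$. Comparison with the zero network then gives $\lambda_nJ_q(\hat\theta)\le\|Y\|_n^2+1\le c$. As $\lambda_n\ge1/n$, this implies $J_q(\hat\theta)\le n^2$. By the definition of $\hat\theta$,
\[
\|\hat m-m\|_n^2+\lambda_nJ_q(\hat\theta)\le\|g_\theta-m\|_n^2+\lambda_nJ_q(\theta)+2\langle\varepsilon,\hat m-m\rangle_n-2\langle\varepsilon,g_\theta-m\rangle_n+\delta_{opt}^2 .
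\]
Apply \eqref{dev1} to both inner products. For $c_1\ge2c$, the terms involving $\hat\theta$ are absorbed on the left. An application of \eqref{dev2} to $\hat\theta$ finishes the proof. \hfill$\Box$

\medskip\noindent\textit{Proof of Theorem \ref{main}.}
Choose
\[
K=\Big\lceil\frac{\log_2(1/\lambda_n)}{2-q+\kappa}\Big\rceil\lesssim\ln n,\qquad b=\Big\lceil\sqrt{\ln n}+\frac{c'\ln n}{L}\Big\rceil
\]
with $c'$ large. For the last assertion of the theorem, take $b=1$ instead. If $c_1$ is large, the circuit of Theorem \ref{approx} has depth at most $L$ and size at most $n^{c_1}$, and its factor $\Lambda$ has the form $\Lambda_n$. Lemma \ref{calc}(iii) gives $\theta\in\Theta(W,L)$ with
\[
\|g_\theta-m\|_\infty^2+\lambda_nJ_q(\theta)\le2^{-2K}+\lambda_n\Lambda_n2^{K(\kappa-q)}\lesssim\Lambda_n\lambda_n^{2/(2-q+\kappa)} .
\]
In particular $J_q(\theta)\le cn\Lambda_n\le n^2$, so Proposition \ref{oracle} applies. Since $\kappa\ge q$, we have $\ln^2n/n\le\lambda_n\le\lambda_n^{2/(2-q+\kappa)}$. It remains to note that $2-q+\kappa=(2-q)(2+\gamma_q)/2$. \hfill$\Box$

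\subsection{Proof of Theorem \ref{lower}}

In this proof constants may also depend on $d$ and $q$. Write $\alpha=\amin$ and fix a small $\tau\in(0,\zeta/(2\alpha))$. Take $N=\lceil n^{1/(2\alpha+2p)+\tau}\rceil$ for (a) and $N=\lceil n^{1/4+\tau}\rceil$ for (b). Put
\[
m(x)=m_n(x)=a\cos(2\pi Nx_1),\qquad a=c_0N^{-\alpha}.
\]
For small $c_0$ this function belongs to $\HH$, by the choice of outer functions described in Section 2. It suffices to prove that $\mathcal E(\hat m)>a^2/200$. None of the events below depends on $\lambda_n$.

\medskip\noindent{\sc Step 1. A weak penalty overfits.}
Let $\lambda_n\le n^{q/2-1-\tau}$ and $\rho=(n\ln n)^{-1/d}$. Call $i$ isolated if $\|X_i-X_j\|_\infty>2\rho$ for all $j\ne i$. This fails with probability at most $4^d/\ln n$. By Markov's inequality, the non-isolated indices contribute $o_p(1)$ to $\|Y\|_n^2$.

With probability tending to one, $\max_i|Y_i|\le\ln n$. The function
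\[
h(x)=\sum_{i\text{ isolated}}\frac{Y_i}{\ln n}\big(\rho-\|x-X_i\|_\infty\big)_+
\]
then has $\|h\|_{H^1(\R^d)}\le1$, because its summands have disjoint supports. Apply Theorem \ref{approx} with $l=1$ and $\mathcal P=\{(1,1,d)\}$. For this model $\kappa=(1-q/2)d$, as $d\ge4\ge2p$. Take $2^{-K}\asymp\rho/\ln^2n$, choose $b$ as in the proof of Theorem \ref{main}, and multiply the output by $(\ln n)/\rho$.

The function $(\ln n)h/\rho$ equals $Y_i$ at isolated points and vanishes at the other design points. We thus obtain $\theta\in\Theta(W,L)$ with
\[
\|Y-g_\theta\|_n=o_p(1),\qquad J_q(\theta)\le n^{o(1)}\rho^{-\kappa}=n^{1-q/2+o(1)}.
\]
The minimum of \eqref{est} is therefore $o_p(1)$, and $\|\hat m-m\|_n\ge\|\varepsilon\|_n-\|Y-\hat m\|_n=\sigma-o_p(1)$. From now on let $\lambda_n>n^{q/2-1-\tau}$, and suppose for contradiction that $\mathcal E(\hat m)\le a^2/200$.

\medskip\noindent{\sc Step 2. A good fit has large flows.}
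We use a form of the depth saturation found by Nakhleh and Nowak (2026), and include its proof. Fix $x_2,\dots,x_d$, and extend each function of $x_1\in[0,1]$ continuously to $\R$ by constants. Let $V(f)$ be the total variation of the slope of a piecewise linear $f$. Then $V$ is a seminorm with $V(x_1)=2$, and it vanishes on constants.

We claim that $V(f_+)\le V(f)$. On each component of $\{f<0\}$, the slope either vanishes somewhere or changes sign. A zero can therefore be inserted in this part of the sequence of slopes without changing its variation. Deleting the other slopes of each component gives the slopes of $f_+$, and deletion cannot increase the variation. By induction over the layers, $V(g_\theta)\le2\Phi(\theta)$.

By Fubini's theorem, on some such segment the mean square of $T_M\hat m-m$ is at most $a^2/200$. Within each period of $m$, consider the relative positions $[0,\frac16]$, $[\frac13,\frac23]$ and $[\frac56,1]$, where $|m|\ge a/2$. If the error exceeds $a/4$ throughout one of these intervals, its mean square over that period is at least $a^2/96$. This happens in at most half of the periods. In each remaining period, $\hat m$ successively takes values $\ge a/4$, $\le-a/4$ and $\ge a/4$, so its slope varies by at least $aN$. Hence $V(\hat m)\ge aN^2/2$, and
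\begin{equation}\label{big}
J_q(\hat\theta)\ge\Phi(\hat\theta)^q\ge(aN^2/4)^q .
\end{equation}

\medskip\noindent{\sc Step 3. A minimizer has small flows.}
Our supposition gives $\|\hat m\|_n\le2a$. The function $u\mapsto\|Y-u\hat m\|_n^2+\lambda_nu^qJ_q(\hat\theta)$ is minimized over $u\ge0$ at $u=1$. Stationarity and comparison with $u=0$ give
\[
2\langle Y-\hat m,\hat m\rangle_n=q\lambda_nJ_q(\hat\theta),\qquad
\lambda_nJ_q(\hat\theta)\le2\langle Y-\hat m,\hat m\rangle_n+\|\hat m\|_n^2 .
\]
If $q<1$, it follows that $\lambda_nJ_q(\hat\theta)\le4a^2/(1-q)$. If $q=1$ and $\lambda_n\ge c_1\lambda_n^*$, Proposition \ref{oracle} with $\theta=0$ gives $\lambda_nJ_1(\hat\theta)\lesssim a^2+\ln^2n/n\lesssim a^2$ for small $\tau$. In both cases \eqref{big} implies
\[
N^{(2-q)(\alpha+p)}\lesssim n^{1-q/2+\tau}.
\]
As $(2-q)(\alpha+p)\ge2$, the left side is at least $n^{1-q/2+2\tau}$. This contradiction proves (a).

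For (b), the comparison with $u=0$ gives $\lambda_nJ_1(\hat\theta)\le2\|Y\|_n\|\hat m\|_n\lesssim a$ with probability tending to one. By \eqref{big}, $N^2\lesssim n^{1/2+\tau}$, which contradicts $N\ge n^{1/4+\tau}$. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ajtai, M., Koml\'os, J. and Szemer\'edi, E. (1983). Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3.
\item Barron, A. R. and Klusowski, J. M. (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
\item Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. \emph{Ann. Statist.} 33.
\item Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. \emph{COLT}.
\item Huang, S., Fiorito, L., Rosasco, L. and Poggio, T. (2026). Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.
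\item Jiao, Y., Wang, Y. and Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Appl. Comput. Harmon. Anal.} 65.
\item Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR Izv.} 11.
\item Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49.
\item Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53.
\item Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56.
\item Maiale, F. P. (2026). Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
\item Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
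\item Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. \emph{COLT}.
\item Ohn, I. and Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. \emph{Neural Comput.} 34.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.
\item Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item Tanaka, H., Kunin, D., Yamins, D. and Ganguli, S. (2020). Pruning neural networks without any data by iteratively conserving synaptic flow. \emph{NeurIPS}.
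\item Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{J. Mach. Learn. Res.} 25.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.
\item Zhan, H. and Xia, Y. (2024). Consistency for large neural networks: regression and classification. arXiv:2409.14123.
\item Zhang, K. and Wang, Y.-X. (2023). Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? \emph{ICLR}.
\end{list}}

\end{document}
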